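\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\kcd}{\kappa_{\mathrm{CD}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Worst-case Complexity of Periodic Update Orders:\\
No Fixed Number of Passes Closes the $n^2$ Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of coordinate descent (CD) depends heavily on its update order. Xiao, Xiao and Sun proved that two symmetrized orders can be $\Omega(n^2)$ times slower than randomized CD on convex quadratics. Can a better list of passes avoid this? We prove that it cannot. For every fixed $m$, every periodic order made of $m$ arbitrary passes has a worst-case gap of $\Theta(n^2)$. We then treat periodic orders with no structural restriction. For every epoch length $n\le T=O(n)$, the smallest possible worst-case gap is $\Theta(n+(2n-T)_+^2)$. In particular, no order with $O(n)$ updates per epoch has a gap of $o(n)$. A gap of $O(n)$ is attained with fewer than $2n$ updates, by symmetrizing blocks of about $\sqrt n$ coordinates separately.
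\end{abstract}

\section{Introduction}

Coordinate descent (CD) minimizes a function over one variable at a time; see \cite{wright} for a survey. This paper studies what is lost when the variables are visited in a fixed periodic order.

\subsection{Background of Update Orders}

Consider a strongly convex quadratic in $n$ variables whose Hessian has unit diagonal and least eigenvalue $1/\kcd$. Omitting a factor $\log(1/\epsilon)$, randomized CD (R-CD) needs $O(n^2\kcd)$ operations \cite{ll,nesterov}. Sun and Ye \cite{sy} showed that cyclic CD (C-CD) can need $\Omega(n^4\kcd)$. Xiao, Xiao and Sun \cite{xxs} proved the same lower bound for the symmetric Gauss--Seidel order (sGS) and for Gaussian back substitution (GBS). Both papers use the matrix whose off-diagonal entries all equal a constant $c$.

Drawing a fresh random permutation for each epoch removes the gap. Lee and Wright \cite{lw} proved this for the matrix above, and Li and Sun \cite{ls} recently proved it for all smooth strongly convex functions. For a single repeated permutation, Oswald and Zhou \cite{oz} studied reordering for a given matrix, and Yu and Diakonikolas \cite{yd} gave sharp matrix-dependent bounds.

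\subsection{Motivation}

Sun and Ye \cite{sy} asked whether the gap is inherent in deterministic CD. The lower bounds of \cite{sy,xxs} concern one permutation and its reverse. The success of fresh permutations suggests a simple remedy: store a few well-scrambled permutations and repeat them. The known example does not rule this out (see Section~\ref{sec:tool}). We know of no earlier lower bound on the asymptotic rate that covers such orders, or periodic orders in general.

\subsection{Main Contributions}

\begin{itemize}
\item We extend the $\Omega(n^2)$ gap from the two orders of \cite{xxs} to every order made of a fixed number of passes. The passes may be unrelated to each other, and the bound is tight for each such order.
\item We prove a lower bound for every periodic order. The gap is $\Omega(n)$ for epochs of length $O(n)$, and at least $n^{1-o(1)}$ for epochs of length $n^{1+o(1)}$.
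\item We match the second bound up to a constant factor for every epoch length $O(n)$. The optimal order is no longer than sGS, and its worst-case complexity is smaller by a factor of order $n$.
\end{itemize}

\subsection{Notation and Outline}

\textbf{Notation.} Norms are Euclidean or spectral, and $\rho$ is the spectral radius. We write $e_i$ for a standard basis vector, $\one$ for the all-ones vector, $J=\one\one^T$, $a_+=\max\{a,0\}$ and $\sgn 0=0$. A subscript $m$ on a constant, or on $O$, $\Omega$ or $\Theta$, allows dependence on $m$ only. The \emph{compression} of a matrix $Z$ to a subspace $V$ is $\Pi Z|_V$, where $\Pi$ is the orthogonal projection onto $V$.

\textbf{Outline.} Section~\ref{sec:alg} defines the algorithms and Section~\ref{sec:main} states the results. Section~\ref{sec:tool} transforms the update matrix, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:end} concludes. The appendices prove the upper bounds and a combinatorial lemma.

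\section{Coordinate Descent with Periodic Orders}\label{sec:alg}

Let $n\ge2$. We minimize
\begin{equation}\label{eq:f}
f(x)=\tfrac12(x-x^*)^TQ(x-x^*),\qquad Q\succ0,\quad Q_{ii}=1 .
\end{equation}
The unit diagonal loses no generality, since exact coordinate minimization is invariant under rescaling the variables. Put $\mu=\lambda_{\min}(Q)$ and $\kcd=1/\mu$. The usual condition number satisfies $\kappa\le n\kcd$.

\subsection{The Update Matrix and the Gap}

An \emph{order} is a sequence $w=(i_1,\dots,i_T)$ of coordinates in which each of $1,\dots,n$ occurs. An \emph{epoch} minimizes $f$ exactly over $x_{i_1},\dots,x_{i_T}$ in turn. The iterate after $k$ epochs satisfies $x^k-x^*=M^k(x^0-x^*)$, where
\[
M=M_w(Q)=(I-e_{i_T}e_{i_T}^TQ)\cdots(I-e_{i_1}e_{i_1}^TQ).
\]
We measure an order by
\[
\gamma(w)=\lim_{\varepsilon\downarrow0}\ \sup_{Q:\ \mu\le\varepsilon}\ \frac{\mu}{1-\rho(M_w(Q))}.
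\]
Thus the worst ill-conditioned problems need about $T\gamma(w)\kcd\log(1/\epsilon)$ updates, against $O(n\kcd\log(1/\epsilon))$ for R-CD. We call $T\gamma(w)/n$ the \emph{gap}. A lower bound on $\gamma(w)$ controls every iterate.

\begin{lemma}\label{lem:iter}
Let $0<\gamma_0<\gamma(w)$. For any $x^0$ there are functions \eqref{eq:f}, with $\kcd$ arbitrarily large, such that
\[
f(x^k)\ge\Big(1-\frac1{\gamma_0\kcd}\Big)^{2k}f(x^0)>0\qquad\text{for all }k\ge0.
\]
\end{lemma}

\begin{proof}
Choose $Q$ with $\mu$ small and $\rho(M)\ge1-\mu/\gamma_0>0$. Let $Mu=\lambda u$ with $u\ne0$ and $|\lambda|=\rho(M)$. If $\lambda$ is real, take $u$ real and $x^*=x^0-u$. Otherwise, $M/|\lambda|$ preserves the nondegenerate ellipse $\{\re(zu):|z|=1\}$. Choose $x^*$ so that $x^0-x^*$ minimizes $y^TQy$ over the points $y$ of this ellipse.
\end{proof}

We often \emph{restrict} an order to a set of at least two coordinates, by deleting all other entries. Restriction cannot increase $\gamma$, because adding an identity block to $Q$ changes neither $\mu$ nor $\rho(M)$.

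\subsection{Two Classes of Orders}

\subsubsection{Orders with $m$ Passes}

A \emph{pass} is a sequence of distinct coordinates; it need not contain all of them. An \emph{$m$-pass order} is an order obtained by concatenating at most $m$ passes. Any list of $m$ permutations is an example. So is any order of length $O(n)$ in which equal entries are $\Omega(n)$ positions apart, with $m=O(1)$.

Both methods of \cite{xxs} are 2-pass orders. Let $\Gamma$ be the lower triangular part of $Q$, including the diagonal. A forward pass changes $x$ by $d=-\Gamma^{-1}\nabla f(x)$ and leaves the gradient $(\Gamma^T-I)d$. Hence sGS, the order $(1,\dots,n,n-1,\dots,1)$, changes $x$ by
\begin{equation}\label{eq:sgs}
d-\Gamma^{-T}(\Gamma^T-I)d=\Gamma^{-T}d=-(\Gamma\Gamma^T)^{-1}\nabla f(x).
\end{equation}
GBS-CD changes $x_1$ by $d_1$, and $x_j$ by $(\Gamma^{-T}d)_j$ for $j\ge2$. It is therefore the order $(1,\dots,n,n-1,\dots,2)$.

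\subsubsection{The Local sGS Order}

Split the coordinates into $N$ nonempty blocks of size at most $b$. The \emph{local sGS order} runs one sGS epoch inside the first block, then one inside the second, and so on. Its length is $2n-N$. For $b=N=3$ and $n=9$ it is
\[
(1,2,3,2,1,\ \ 4,5,6,5,4,\ \ 7,8,9,8,7).
\]

\section{Main Results: Upper Bounds and Lower Bounds}\label{sec:main}

Table~\ref{tab} collects the results, counting $\Theta(n)$ operations per update.

\begin{table}[h]
\centering
\caption{Worst-case complexity for large $\kcd$ and fixed $m$, omitting $\log(1/\epsilon)$.}\label{tab}
\renewcommand\arraystretch{1.25}
\begin{tabular}{|l|c|c|}
\hline
Order & Complexity & Source\\ \hline
C-CD, sGS-CD, GBS-CD & $\Theta(n^4\kcd)$ & \cite{sy,xxs}\\
R-CD & $O(n^2\kcd)$ & \cite{ll,nesterov}\\ \hline
Every $m$-pass order & $\Theta(n^4\kcd)$ & Theorem~\ref{thm:pass}\\
Best of length $\le T\le mn$ & $\Theta\big(n^2[n+(2n-T)_+^2]\kcd\big)$ & Corollary~\ref{cor}\\
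Local sGS, $b\approx N\approx\sqrt n$ & $\Theta(n^3\kcd)$ & Corollary~\ref{cor}\\ \hline
\end{tabular}
\end{table}

\begin{proposition}[Upper bounds]\label{prop:upper}
Let $f$ be any function \eqref{eq:f} and let $x^0\in\R^n$.
\begin{enumerate}
\item[(a)] Every order of length $T$ satisfies $f(x^k)\le\big(1-\frac1{nT\kcd}\big)^kf(x^0)$. Hence $\gamma(w)\le2nT$.
\item[(b)] The local sGS order satisfies
\[
f(x^k)\le6\Big(1-\frac1{(b+N-1)^2\kcd}\Big)^kf(x^0).
\]
Hence $\gamma(w)\le2(b+N-1)^2$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Lower bound for $m$ passes]\label{thm:pass}
For each $m$ there is $c_m>0$ such that every $m$-pass order satisfies $\gamma(w)>c_mn^2$. Consequently, for any $x^0$ there are functions \eqref{eq:f}, with $\kcd$ arbitrarily large, such that
\[
f(x^k)\ge\Big(1-\frac1{c_mn^2\kcd}\Big)^{2k}f(x^0)>0\qquad\text{for all }k\ge0.
\]
\end{theorem}

On these functions the method is $\Omega_m(n^2)$ times slower than R-CD. Since $\kappa\le n\kcd$, it is also $\Omega_m(n)$ times slower than gradient descent. Up to constants, the two lower bounds of \cite{xxs} are two instances of the case $m=2$. Proposition~\ref{prop:upper}(a) shows that the order $n^2$ is exact.

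\begin{theorem}[Lower bound for all orders]\label{thm:all}
There is an absolute constant $c>0$ such that every order of length $T$ satisfies
\[
\gamma(w)\ge c\,\Big[\,n\Big(\frac nT\Big)^6+(2n-T)_+^2\Big].
\]
\end{theorem}

\begin{corollary}[The optimal gap]\label{cor}
For $n\le T\le mn$, the minimum of $\gamma(w)$ over orders of length at most $T$ is
\[
\Theta_m\big(n+(2n-T)_+^2\big).
\]
A local sGS order attains this bound.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:all} gives the lower bound. For the upper bound, take $N=\max\{2n-T,\lceil\sqrt n\rceil\}$ blocks of size at most $\lceil n/N\rceil\le N$. The length is $2n-N\le T$, and Proposition~\ref{prop:upper}(b) gives $\gamma\le8N^2$.
\end{proof}

Thus the best gap stays of order $n^2$ up to $T=1.99n$, and has dropped to order $n$ by $T=2n-\sqrt n$. Lengthening the epoch by any further constant factor gains only a constant.

\section{Transformed Update Matrix}\label{sec:tool}

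\textbf{Difficulty: spectral radius and norm.} The proofs in \cite{xxs} replace $M$ by a symmetric matrix with the same eigenvalues. For a general order, $M$ can have nonreal eigenvalues, and one slow epoch does not imply a large spectral radius.

\textbf{Idea: select the slow subspace.} As in \cite{sy}, we let $Q$ tend to a singular matrix $Q_0$. We also choose the direction of approach, so that only a prescribed line or plane in $\ker Q_0$ matters. The eigenvalue problem then has size at most two.

Fix an order $w$. For a symmetric matrix $Q$, define $E\in\R^{T\times n}$ and the skew-symmetric matrix $S\in\R^{T\times T}$ by
\[
E_{ti}=\begin{cases}1&i_t=i,\\0&i_t\ne i,\end{cases}\qquad S_{ts}=\sgn(t-s)\,Q_{i_ti_s}.
\]
Put
\[
Z=Z(Q)=\big(E^T(I+S)^{-1}E\big)^{-1},\qquad \delta(h)=(I+S)^{-1}EZh\quad(h\in\R^n).
\]
The inverse of a matrix with positive definite symmetric part has the same property, and $E$ has full column rank. So $Z$ exists, is continuous in $Q$, and has positive definite symmetric part. By construction,
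\begin{equation}\label{eq:Z}
E^T\delta(h)=h,\qquad (I+S)\delta(h)=EZh,\qquad h^TZh'=\delta(h)^T(I+S)\delta(h').
\end{equation}

\begin{proposition}\label{prop:cayley}
For $Q$ as in \eqref{eq:f}, we have $M=(Z+Q)^{-1}(Z-Q)$.
\end{proposition}

\begin{proposition}\label{prop:test}
Let $Q_0\succeq0$ have unit diagonal. Form $Z$ and $\delta$ from $Q_0$, and let $\gamma=\gamma(w)$. Every eigenvalue $z$ of the compression of $Z$ to a nonzero subspace of $\ker Q_0$ satisfies
\begin{equation}\label{eq:eig}
2\gamma\re(1/z)\ge1.
\end{equation}
Moreover, for all $h,h'\in\ker Q_0$,
\begin{align}
\|\delta(h)\|&\le\sqrt{2\gamma}\,\|h\|,\label{eq:one}\\
|h^TZh'|&\le2\sqrt\gamma\,\big(\|h\|\|\delta(h')\|+\|h'\|\|\delta(h)\|\big).\label{eq:two}
\end{align}
\end{proposition}

If each coordinate occurs at most $m$ times, then $\|h\|^2\le m\|\delta(h)\|^2$. Taking $Q_0=J$ in \eqref{eq:one} gives
\begin{equation}\label{eq:triv}
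\gamma\ge1/(2m),
\end{equation}
which we use for small $n$. For this choice of $Q_0$ the compression is explicit.

\begin{proposition}\label{prop:lap}
Put $i_0=i_T$ and $L=\sum_{t=1}^Te_{i_t}(e_{i_t}-e_{i_{t-1}})^T$. The compression of $Z(J)$ to $\one^\perp$ is $2(L|_{\one^\perp})^{-1}$.
\end{proposition}

The example of \cite{sy,xxs} tends to $J$ as $c\to1$, and $L$ is the Laplacian of the graph of consecutive updates. If that graph is an expander, this example gives only a constant lower bound in \eqref{eq:eig}. Our hard matrices will instead depend on the order.

\subsection{Proof of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:cayley}]
Assume $x^*=0$. Let $y_t=y_{t-1}+d_te_{i_t}$ be the points visited in one epoch. Then
\[
2y_t-y_0-y_T=d_te_{i_t}+\sum_s\sgn(t-s)\,d_se_{i_s}.
\]
Multiply by $e_{i_t}^TQ$ and use $e_{i_t}^TQy_t=0$. This gives $(I+S)d=-EQ(y_0+y_T)$. Hence $y_T-y_0=E^Td=-Z^{-1}Q(y_0+y_T)$, which is the claim.
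\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let $\Pi$ be the orthogonal projection onto the given subspace. Let $Q_\varepsilon$ be the matrix
\[
Q_0+\varepsilon\Pi+\sqrt\varepsilon\,(I-\Pi),
\]
scaled symmetrically to have unit diagonal. As $\varepsilon\downarrow0$, the scaling tends to $I$. Thus $Q_\varepsilon\to Q_0$ and $\varepsilon Q_\varepsilon^{-1}\to\Pi$, and so $\lambda_{\min}(Q_\varepsilon)/\varepsilon\to1$. Also $\varepsilon Q_\varepsilon^{-1}Z(Q_\varepsilon)\to\Pi Z(Q_0)$, so this matrix has an eigenvalue $z_\varepsilon\to z$, where $\re z>0$. By Proposition~\ref{prop:cayley}, $M_w(Q_\varepsilon)$ has the eigenvalue $(z_\varepsilon-\varepsilon)/(z_\varepsilon+\varepsilon)$. Its modulus is $1-2\varepsilon\re(1/z)+o(\varepsilon)$, which proves \eqref{eq:eig}.

For the rest, assume $\|h\|=\|h'\|=1$, and write $\delta=\delta(h)$ and $\delta'=\delta(h')$. On the line through $h$ we have $z=\|\delta\|^2$, which gives \eqref{eq:one}.

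By \eqref{eq:Z}, $h^TZh'=\delta^T\delta'+\omega$ with $\omega=\delta^TS\delta'$. By \eqref{eq:one}, $|\delta^T\delta'|\le\sqrt\gamma(\|\delta\|+\|\delta'\|)$. It remains to prove the same bound for $|\omega|$. If $h,h'$ are parallel, then $\omega=0$. Otherwise let $\theta$ be their angle, and let $Z_2$ be the compression to their span, written in the orthonormal basis $h$, $(h'-h\cos\theta)/\sin\theta$. Its symmetric part is positive definite, and its skew part has off-diagonal entries $\pm\omega/\sin\theta$. Therefore
\[
\det Z_2\ge\frac{\omega^2}{\sin^2\theta},\qquad
\tr Z_2=\frac{\|\delta\|^2+\|\delta'\|^2-2\delta^T\delta'\cos\theta}{\sin^2\theta}\le\frac{(\|\delta\|+\|\delta'\|)^2}{\sin^2\theta}.
\]
Summing \eqref{eq:eig} over both eigenvalues gives $\det Z_2\le\gamma\tr Z_2$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lap}]
Let $h\perp\one$, $g=Zh$ and $y_t=\sum_{s\le t}\delta(h)_s$. Then $y_0=y_T=0$, and the second identity in \eqref{eq:Z} reads $2y_t=g_{i_t}$. Thus $2\delta(h)_t=g_{i_t}-g_{i_{t-1}}$, and $2h=Lg$. Since $L\one=L^T\one=0$, the claim follows.
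\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

\subsection{Worst-case Example for $m$ Passes}

The example is built from the following vectors.

\begin{lemma}\label{lem:sphere}
Let $U$ be a nonempty finite set, and let $\pi_1,\dots,\pi_m:U\to\R$ be injective. There are vectors $v_i$, $i\in U$, in a Euclidean space with
\[
\Big\|\sum_iv_i\Big\|=1,\qquad\sum_i\|v_i\|^2=O_m(1/|U|),
\]
such that
\begin{equation}\label{eq:sphere}
\Big\langle v_i,\ \sum_j\sgn\big(\pi_k(i)-\pi_k(j)\big)v_j\Big\rangle=0\qquad\text{for all }i\in U,\ k\le m.
\end{equation}
\end{lemma}

Condition \eqref{eq:sphere} says that, in each of the $m$ orderings, all partial sums lie on the sphere whose diameter joins $0$ to $\sum_iv_i$. For $m=1$, equal chords of a semicircle work. This is the classical example of slowly rotating directions, used for instance in \cite{oz}. For several orderings at once we argue by duality.

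\begin{proof}
Let $s_{ij}\in\R^m$ have the entries $\sgn(\pi_k(i)-\pi_k(j))$. Let $\mathcal H$ be the linear space of symmetric matrices
\begin{equation}\label{eq:H}
H_{ij}=\langle\eta_i-\eta_j,s_{ij}\rangle,\qquad\eta_i\in\R^m.
\end{equation}
For symmetric $G$ we have $\tr(GH)=2\sum_i\langle\eta_i,\sum_jG_{ij}s_{ij}\rangle$. So \eqref{eq:sphere} holds exactly when the Gram matrix of the $v_i$ is orthogonal to $\mathcal H$. By the minimax theorem,
\[
\max_{G\succeq0,\ \tr G=1}\ \inf_{H\in\mathcal H}\tr\big(G(J+H)\big)=\inf_{H\in\mathcal H}\lambda_{\max}(J+H).
\]
Lemma~\ref{lem:dual} in Appendix~\ref{app:comb} shows that the right side is $\Omega_m(|U|)$. A maximizing $G$ is therefore orthogonal to $\mathcal H$ and has $\one^TG\one=\Omega_m(|U|)$. Take vectors with Gram matrix $G/(\one^TG\one)$.
\end{proof}

\subsection{Proof of the Lower Bound for $m$ Passes}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
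By Lemma~\ref{lem:iter} it suffices to bound $\gamma$. By \eqref{eq:triv} we may assume that $n$ is large in terms of $m$. At least $n/2^m$ coordinates occur in exactly the same set of passes. After restricting to them and renaming $n$ and $m$, the order is a concatenation of $m$ permutations.

\emph{Step 1: three groups.} Start with three disjoint sets of $\lfloor n/3\rfloor$ coordinates. For each permutation and each pair of sets in turn, compare their median positions. Keep the earlier half of the set with the earlier median and the later half of the other, medians included. (This is the one-dimensional case of the same-type argument of \cite{bv}.) We obtain sets $U_1,U_2,U_3$ of size at least $4^{-m}\lfloor n/3\rfloor$. Restricted to their union, the order consists of $3m$ consecutive \emph{visits}. Visit $q$ runs once through a single group $U_{c(q)}$.

\emph{Step 2: the matrix.} Apply Lemma~\ref{lem:sphere} to each group with its $m$ orderings. Place the three families in one space so that each sums to the same unit vector $u$. Delete the coordinates with $v_i=0$. Let $Q_0$ be the Gram matrix of the unit vectors $a_i=v_i/\|v_i\|$.

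\emph{Step 3: a problem in three variables.} For $p\in\R^3$, define
\[
y_0=0,\quad y_q=p_{c(q)}-y_{q-1},\quad d_q=y_q-y_{q-1},\quad X(p)=\sum_{q=1}^{3m}d_qe_{c(q)}\in\R^3.
\]
Let $\mathcal L=\{p:y_{3m}=0\}$. Then $\dim\mathcal L\ge2$, and $X$ maps $\mathcal L$ linearly into the plane $\one^\perp$. We claim that there are $p\in\mathcal L$ and $Y\in\one^\perp$ with $p^TY=1$ such that
\[
\text{(i) }X(p)=0,\qquad\text{or}\qquad\text{(ii) }Y=X(p')\text{ for some }p'\in\mathcal L.
\]
Every nonconstant $p$ admits some $Y\in\one^\perp$ with $p^TY=1$. So (ii) can be arranged if $X(\mathcal L)=\one^\perp$, and (i) can be arranged if $X|_{\mathcal L}$ has a nonconstant null vector. The only remaining case is that $\dim\mathcal L=2$ and $X(\one)=0$. For $p=\one$ we have $d_q=(-1)^{q-1}$, so in this case $\sum_q(-1)^qe_{c(q)}=0$. But then $y_{3m}=\pm\sum_q(-1)^qp_{c(q)}$ vanishes for every $p$, contradicting $\dim\mathcal L=2$. This proves the claim.

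For a given $m$ there are finitely many patterns $c(\cdot)$. We may therefore take $p$, $p'$ and $Y$ to have norm $O_m(1)$.

\emph{Step 4: lifting.} For $Y\in\one^\perp$, let $h_Y$ have the entry $Y_c\|v_i\|$ at $i\in U_c$. Then $\sum_i(h_Y)_ia_i=(\one^TY)u=0$, so $h_Y\in\ker Q_0$. For any $p\in\mathcal L$, put
\[
h=h_{X(p)},\qquad \xi_t=d_q\|v_{i_t}\|\ \ (t\text{ in visit }q),\qquad g_i=p_c\langle a_i,u\rangle\ \ (i\in U_c).
\]
Then $E^T\xi=h$ and $g^Th_Y=p^TY$. For $t$ in visit $q$, the contribution of that visit to $(S\xi)_t$ vanishes by \eqref{eq:sphere}. The other visits contribute
\[
\langle a_{i_t},u\rangle\Big(\sum_{r<q}d_r-\sum_{r>q}d_r\Big)=\langle a_{i_t},u\rangle(y_{q-1}+y_q)=g_{i_t}.
\]
Hence $S\xi=Eg$. By \eqref{eq:Z}, for every vector $h'$,
\begin{equation}\label{eq:pair}
h^TZh'=\xi^T(I+S)\delta(h')=\xi^T\delta(h')-g^Th'.
\end{equation}
Take $h'=h$. Since $g^Th=\xi^TS\xi=0$, we get $\|\delta(h)\|^2=\xi^T\delta(h)$, and so
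\begin{equation}\label{eq:small}
\|\delta(h)\|\le\|\xi\|.
\end{equation}

Now use $p$ and $Y$ from Step 3, and let $h'=h_Y$. The vectors $\xi$, $h$, $h'$ and $\delta(h)$ all have norm $O_m(n^{-1/2})$. By \eqref{eq:pair}, \eqref{eq:one} and \eqref{eq:two},
\[
1=g^Th'\le\sqrt{2\gamma}\,\|\xi\|\|h'\|+2\sqrt\gamma\,\big(\|h\|\|\delta(h')\|+\|h'\|\|\delta(h)\|\big).
\]
In case (i), $h=0$. In case (ii), \eqref{eq:small} applied to $p'$ gives $\|\delta(h')\|=O_m(n^{-1/2})$. In both cases the right side is $O_m(\sqrt\gamma/n)$. Thus $\gamma=\Omega_m(n^2)$.
\end{proof}

\subsection{Proof of the Lower Bound for All Orders}

We first treat orders with a bottleneck. The next lemma rests on a variant of one direction of Chatterjee's Cheeger inequality for singular values \cite[Theorem 1.5]{chatterjee}. We include the short argument.

\begin{lemma}\label{lem:neck}
Let $U,V$ be disjoint sets of $s\ge1$ coordinates each. Suppose that the restriction of $w$ to $U\cup V$, read cyclically, switches between $U$ and $V$ at most $r$ times. Then $\gamma(w)\ge s/(12r)$.
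\end{lemma}

\begin{proof}
Restrict to $U\cup V$. By Proposition~\ref{prop:lap}, \eqref{eq:one} and \eqref{eq:two}, we have $\|L^{-1}\|\le3\gamma$ on $\one^\perp$. Let $\phi=\one_U-\one_V$. The matrix $e^{-tL}$ is doubly stochastic for $t\ge0$, and $\|L\phi\|_1\le2r$. So the derivative of $\phi^Te^{-tL}\phi$ is at least $-2r$, and $\phi^Te^{-tL}\phi\ge2s-2rt$. Integrating over $[0,s/r]$ gives
\[
s^2/r\le\phi^TL^{-1}(I-e^{-sL/r})\phi\le6\gamma\|\phi\|^2=12\gamma s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Suppose first that $k=2n-T\ge2$. At least $k$ coordinates occur exactly once, and the restriction to $k$ of them is C-CD. Its matrix $L$ has an eigenvalue on $\one^\perp$ with real part $1-\cos(2\pi/k)$. So \eqref{eq:eig} gives $\gamma\ge k^2/(2\pi^2)$, which is the bound of \cite{sy}. It remains to prove $\gamma=\Omega(n(n/T)^6)$, which also covers $k=1$.

More than half of the coordinates occur at most $m=\lfloor2T/n\rfloor$ times. Restrict to them and rename their number $n$. We must show that $\gamma=\Omega(n/m^6)$. By \eqref{eq:triv} we may assume $n\ge10^4m^4$. Arrange the positions of the order on a circle, and put $D=\lfloor n/(4m)\rfloor\ge n/(8m)$.

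\emph{Step 1: pairs.} From each occurrence of $i$, walk in each direction and record the first $D$ distinct coordinates other than $i$. In total at most $2mD\le n/2$ coordinates are recorded for $i$. We can therefore greedily form $P\ge n/5$ disjoint pairs $(i,i')$ such that $i'\ne i$ is not recorded for $i$.

The occurrences of a pair cut the circle into at most $2m$ open arcs. Call an arc \emph{long} if one end is an occurrence of $i$ and the other is an occurrence of $i'$. Each pair has at least two long arcs, and each long arc contains at least $D$ distinct coordinates.

A \emph{chord} consists of two consecutive occurrences $\sigma<\tau$ of one coordinate. There are at most $mn$ chords. Given a set of chords, form a graph for each pair. Its vertices are the arcs of the pair, and each chord of a coordinate outside the pair joins the arcs containing its two ends. Call the pair \emph{linked} if all its long arcs lie in one component.

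\emph{Step 2: a bottleneck, or few chords that link many pairs.} Consider a pair that is not linked by some set of chords. Color red a component containing a long arc, and color the other arcs blue. Suppose fewer than $D/2$ coordinates occur in both colors. Then more than $D/2$ occur only in red and more than $D/2$ only in blue. Lemma~\ref{lem:neck} gives $\gamma\ge D/(48m)=\Omega(n/m^2)$, and we are done. So we may assume that, for every set of chords and every unlinked pair, at least $D/2$ coordinates have a chord joining two different components.

We choose chords of distinct coordinates one at a time. Suppose that at most $D/4$ have been chosen and that at least $P/2$ pairs are unlinked. By averaging, some chord of an unused coordinate merges components for at least
\[
\frac{(P/2)(D/4)}{mn}\ge\frac P{64m^2}
\]
pairs. Choose it. Initially the graphs have at most $2mP$ components in total. The process therefore stops after $d\le128m^3<D/4$ steps, with more than $P/2$ pairs linked.

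Denote the chosen chords by $(\sigma_j,\tau_j)$, $1\le j\le d$, and call their coordinates \emph{probes}. Keep the linked pairs that contain no probe. Their number is $P'\ge P/2-d\ge n/20$.

\emph{Step 3: separation.} Define $z(t)\in\R^d$ by $z(t)_j=1$ if $\sigma_j<t<\tau_j$, and $z(t)_j=0$ otherwise. For a kept pair $(i,i')$, we claim that the affine hulls of $\{z(t):i_t=i\}$ and $\{z(t):i_t=i'\}$ are at distance at least $\Delta=(2m^3)^{-1/2}$.

A difference of points in these hulls has the form $v=\sum_t\alpha_tz(t)$. Here the weights sum to $1$ on the occurrences of $i$, sum to $-1$ on those of $i'$, and vanish elsewhere. The function $F(t)=\sum_{s\le t}\alpha_s$ is constant on every arc, including the arc that wraps around, and $v_j=F(\tau_j)-F(\sigma_j)$. The occurrences of $i$ form at most $m$ maximal cyclic runs uninterrupted by $i'$. One run has total weight at least $1/m$, so $F$ differs by at least $1/m$ on the two long arcs beside it. These arcs are joined by a path of fewer than $2m$ distinct chosen chords. Hence $1/m\le\sqrt{2m}\,\|v\|$, as claimed.

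\emph{Step 4: the matrix.} For each kept pair, let $a_i=a_{i'}$ be a unit vector along a shortest segment between the two hulls. It is perpendicular to both. Thus $\langle a_i,z(t)\rangle$ takes a constant value $\phi_i$ on the occurrences of $i$, and a constant value $\phi_{i'}$ on those of $i'$. Choose its sign so that $\phi_i-\phi_{i'}\ge\Delta$. Give the $j$-th probe the vector $e_j\in\R^d$.

Restrict the order to the probes and the kept pairs, retaining the position labels, and let $Q_0$ be the Gram matrix of their vectors. The sum $h=\sum(e_i-e_{i'})$ over the kept pairs lies in $\ker Q_0$, and $\|h\|^2=2P'$.

Let $\xi=\sum_j(e_{\sigma_j}-e_{\tau_j})$, so that $E^T\xi=0$. At an occurrence $t$ of a paired coordinate, $(S\xi)_t=2\langle a_{i_t},z(t)\rangle=2\phi_{i_t}$. At $\sigma_j$ and at $\tau_j$ it equals $1$. At the other occurrences of a probe it equals $0$, because $\sigma_j$ and $\tau_j$ are consecutive occurrences. By \eqref{eq:Z},
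\[
0=\xi^TEZh=(\xi-S\xi)^T\delta(h)=-2\sum_{j=1}^d\delta(h)_{\tau_j}-2\sum_{\text{kept pairs}}(\phi_i-\phi_{i'}).
\]
With \eqref{eq:one}, this gives $P'\Delta\le\sqrt d\,\|\delta(h)\|\le2\sqrt{d\gamma P'}$. Therefore $\gamma\ge P'\Delta^2/(4d)=\Omega(n/m^6)$.
\end{proof}

\section{Discussions and Conclusions}\label{sec:end}

The $n^2$ gap found in \cite{sy,xxs} holds for every order made of a fixed number of passes. An order of length $O(n)$ can escape it only by returning to some coordinates after $o(n)$ updates. Local sGS does this and reduces the gap to $\Theta(n)$, which is optimal for such lengths.

The lower bounds concern exact minimization with a periodic order chosen before the matrix, and the hard instances have large $\kcd$. They do not cover adaptive or nonperiodic rules. The dependence on the number of passes remains open: our $c_m$ decays very quickly, and we do not claim that the exponent $6$ in Theorem~\ref{thm:all} is optimal. It would also be interesting to know whether local symmetrization helps multi-block ADMM.

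\appendix

\section{Proofs of the Upper Bounds}

Assume $x^*=0$. The bounds on $\gamma$ in Proposition~\ref{prop:upper} follow from the bounds on $f(x^k)$, because $1-\rho\ge(1-\rho^2)/2$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}(a)]
This is the standard argument for cyclic methods. An epoch that starts at $x$ and has steps $d_1,\dots,d_T$ decreases $f$ by $\|d\|^2/2$. Each partial derivative vanishes at some time during the epoch, and $|Q_{ij}|\le1$. Hence $|(Qx)_i|\le\|d\|_1$ for every $i$, and $2\mu f(x)\le\|Qx\|^2\le nT\|d\|^2$.
\end{proof}

For part (b) we estimate Rayleigh quotients of a splitting, as in the classical analysis of SOR \cite{young}. We also use the Crouzeix--Palencia theorem \cite{cp}: if a rational function $r$ has no pole in the numerical range $\mathcal W(F)=\{y^HFy:y\in\mathbb C^n,\ \|y\|=1\}$, then $\|r(F)\|\le(1+\sqrt2)\max_{\mathcal W(F)}|r|$. Here $y^H$ is the conjugate transpose.

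\begin{proof}[Proof of Proposition~\ref{prop:upper}(b)]
Write $Q=Q_D+C+C^T$, where $Q_D$ is block diagonal and $C$ is strictly block lower triangular. Let $\Gamma_D$ be the lower triangular part of $Q_D$, so that $Q_D=\Gamma_D+\Gamma_D^T-I$. Applying \eqref{eq:sgs} to the blocks in turn gives
\[
M=I-B^{-1}Q,\qquad B=\Gamma_D\Gamma_D^T+C.
\]
For a unit vector $x\in\mathbb C^n$, put $q=x^HQx\ge\mu$, $\sigma=x^HBx$ and $u=\|\Gamma_D^Tx\|$. The blocks of $\Gamma_D$ have size at most $b$ and entries of modulus at most $1$, so $0<u\le b$. Moreover,
\[
x^HQ_Dx\le2u-1\le u^2.
\]
Let $r_j^2$ be the contribution of block $j$ to $x^HQ_Dx$, with $r_j\ge0$. The Cauchy--Schwarz inequality for $Q$ gives
\[
|x^HCx|\le\sum_{j>l}r_jr_l\le\frac{N-1}2\sum_jr_j^2\le(N-1)u.
\]
Consequently $|\sigma|\le(b+N-1)u$, while $2\re\sigma-q=2u^2-x^HQ_Dx\ge u^2$. In particular $\sigma\ne0$, and
\[
\Big|1-\frac q\sigma\Big|^2=1-\frac{q\,(2\re\sigma-q)}{|\sigma|^2}\le1-\frac\mu{(b+N-1)^2}.
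\]
The numbers $\sigma/q$ form the numerical range of $F=Q^{-1/2}BQ^{-1/2}$, and $Q^{1/2}M^kQ^{-1/2}=(I-F^{-1})^k$. Apply the Crouzeix--Palencia theorem to $r(z)=(1-1/z)^k$, and use $(1+\sqrt2)^2<6$.
\end{proof}

\section{Intermediate Results in the Proof of the Lower Bounds}\label{app:comb}

Call a symmetric matrix $H$, indexed by a nonempty finite set $U$, \emph{$r$-additive} if there are strict partial orders $\prec_l$, signs $\sigma_l\in\{\pm1\}$ and functions $\zeta^l:U\to\R$, for $1\le l\le r$, with these properties:
\begin{itemize}
\item no pair of elements is comparable in two of the partial orders;
\item if $i\prec_lj$, then $\zeta^l_i<\zeta^l_j$ and $H_{ij}=H_{ji}=\sigma_l(\zeta^l_j-\zeta^l_i)$;
\item all other entries of $H$, including the diagonal, are zero.
\end{itemize}
Principal submatrices and positive multiples of an $r$-additive matrix are $r$-additive.

\begin{lemma}\label{lem:add}
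For each $r\ge0$ there is $K_r\ge1$ with the following property. If $H$ is $r$-additive and $H\preceq I$, then some $U'\subseteq U$ satisfies
\[
|U'|\ge|U|/K_r,\qquad\sum_{i,j\in U'}|H_{ij}|\le K_r|U'|.
\]
\end{lemma}

The proof uses the fact that all elements below a given element are comparable with all elements above it. This use of transitivity is familiar from bipartite versions of Dilworth's theorem \cite{fox}.

\begin{proof}
We use induction on $r$, with $K_0=1$. Let $K=K_{r-1}$, and write $\prec$ and $\zeta$ for $\prec_r$ and $\zeta^r$. Obtain $H'$ from $H$ by setting the entries of $\prec$-comparable pairs to zero.

\emph{Step 1: using the induction hypothesis.} Suppose that the principal submatrix of $H-H'$ on a nonempty set $A$ has absolute row sums at most $R$. Then $H'\preceq(1+R)I$ on $A$, and $H'$ is $(r-1)$-additive. So there is $A'\subseteq A$ with
\begin{equation}\label{eq:ind}
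|A'|\ge|A|/K,\qquad\sum_{i,j\in A'}|H_{ij}|\le\big(K(1+R)+R\big)|A'|.
\end{equation}
It suffices to find such a set $A$ with $|A|\ge|U|/4$ and with $R$ depending only on $K$.

\emph{Step 2: tight sets.} Call a nonempty set $A$ \emph{tight} if $\max_A\zeta-\min_A\zeta\le1/|A|$. Singletons are tight. For a tight set, \eqref{eq:ind} holds with $R=1$. Write $I-H$ as the Gram matrix of vectors $q_i$. Their mean $\bar q_{A'}$ over $A'$ then satisfies
\[
\|\bar q_{A'}\|^2\le\frac{2K+2}{|A'|}\le\frac{4K^2}{|A|}.
\]
Let $A,B$ be tight, and suppose that $i\prec j$ and $\zeta_j-\zeta_i\ge\tau>0$ for all $i\in A$, $j\in B$. The products $\langle q_i,q_j\rangle=-H_{ij}$ all have the same sign. Hence $|\langle\bar q_{A'},\bar q_{B'}\rangle|\ge\tau$, which gives
\begin{equation}\label{eq:tight}
\tau^2|A||B|\le16K^4.
\end{equation}

\emph{Step 3: each row is small on one side.} Fix $i\in U$. Let $\alpha$ and $\beta$ be the largest sizes of tight subsets of $\{j:j\prec i\}$ and $\{j:j\succ i\}$, respectively, with value $0$ for an empty set. Suppose that $\alpha\ge\beta$. We show that $\sum_{j\succ i}|H_{ij}|\le C$, where $C$ depends only on $K$.

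This is clear if $\beta=0$. Otherwise, for $p\in\mathbb Z$ put
\[
\tau_p=2^p/\beta,\qquad B_p=\{j\succ i:\ \tau_p\le\zeta_j-\zeta_i<2\tau_p\},
\]
and let $k_p$ be the largest size of a tight subset of $B_p$. Then $k_p\le\beta$. By transitivity, \eqref{eq:tight} applies to this subset and a tight set of size $\alpha$ below $i$. So $\tau_p^2\beta k_p\le16K^4$. Together these bounds give
\[
\tau_pk_p\le\min\{2^p,\ 16K^42^{-p}\}.
\]
An interval of length $1/(k_p+1)$ contains the $\zeta$-values of at most $k_p$ elements of $B_p$, since $k_p+1$ such elements would form a tight set. Thus
\[
|B_p|\le k_p\lceil\tau_p(k_p+1)\rceil\le k_p+2\tau_pk_p^2.
\]
It follows that
\[
\sum_{j\succ i}|H_{ij}|\le\sum_{p\in\mathbb Z}2\tau_p|B_p|\le\sum_{p\in\mathbb Z}\big(2\tau_pk_p+4(\tau_pk_p)^2\big)\le C,
\]
because the terms decay geometrically in both directions. If $\beta\ge\alpha$, the same argument with $\prec$ reversed and $\zeta$ negated gives $\sum_{j\prec i}|H_{ij}|\le C$.

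\emph{Step 4: conclusion.} One of these two bounds holds throughout a set $U_1$ with $|U_1|\ge|U|/2$. Counting each comparable pair at the appropriate end gives
\[
\sum_{i,j\in U_1}|(H-H')_{ij}|\le2C|U_1|.
\]
At least half of the rows of this submatrix have absolute sum at most $4C$. Their indices form the set required in Step 1.
\end{proof}

\begin{lemma}\label{lem:dual}
Every matrix $H$ of the form \eqref{eq:H} satisfies
\[
\lambda_{\max}(J+H)\ge\frac{|U|}{K(K+1)},\qquad K=K_{2^m}.
\]
\end{lemma}

\begin{proof}
For each $s\in\{\pm1\}^m$ with first entry $1$, and each $\sigma\in\{\pm1\}$, put $\zeta_i=\sigma\langle\eta_i,s\rangle$. Declare $i\prec j$ when $s_{ji}=s$ and $\zeta_i<\zeta_j$. This is a strict partial order, and $H_{ij}=\sigma(\zeta_j-\zeta_i)$ whenever $i\prec j$. A pair is comparable in exactly one of these $2^m$ partial orders if $H_{ij}\ne0$, and in none otherwise. So $H$ is $2^m$-additive.

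Let $\lambda=\lambda_{\max}(J+H)\ge1$. Then $H\preceq\lambda I$. Apply Lemma~\ref{lem:add} to $H/\lambda$, and test $J+H$ on the indicator vector of $U'$. This gives
\[
|U'|^2-\lambda K|U'|\le\lambda|U'|.
\]
Hence $\lambda\ge|U'|/(K+1)\ge|U|/(K(K+1))$.
\end{proof}

\end{document}
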